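# Average Consensus: Staying Inside the Box, and What It Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus algorithm is *convex* if each new estimate of an agent lies in the convex hull of its own estimate and those of its neighbors. We study convex algorithms for deterministic anonymous agents that start together and broadcast in synchronous rounds. The network is bidirectional and connected in every round, but otherwise changes arbitrarily. The agents know nothing about its size, and learn their degree only after sending. The known average consensus algorithms for this model are not convex.

We show that convexity can be kept: a convex algorithm reaches relative error $\varepsilon$ in $n^{O(1)}\log(1/\varepsilon)$ rounds. It uses exact real arithmetic and large messages, and its exponent is large. We also show that convexity has a cost. Every convex average consensus algorithm needs $\Omega(n^2\log(1/\varepsilon))$ rounds, whatever its memory and bandwidth, whereas non-convex algorithms reach the exact average in $2n-2$ rounds. Finally, for a finite set of inputs and unrestricted local computation, we characterize the continuous functions of the input frequencies that convex algorithms can compute.

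## 1 Introduction

### 1.1 Averaging without overshooting

Each of $n$ agents receives a real input $\mu_i$ and maintains an estimate $x_i(t)$, initially equal to $\mu_i$. In *average consensus*, all estimates must converge to the mean $\bar\mu$ of the inputs.

The classical update rules move each estimate to a convex combination of neighboring estimates. This matters when estimates are positions, headings or clock rates. The group never spreads out, and no agent goes beyond all the agents it currently sees.

Convexity has a drawback: the hull of the estimates can only shrink, so if it loses $\bar\mu$ once, the execution has failed. The Metropolis rule [13] avoids this by preserving the sum of the estimates. Charron-Bost and Lambein-Monette [4] observed that this rule cannot be implemented in arbitrarily changing networks, since an agent would have to announce its degree before learning it. Their MaxMetropolis algorithm uses past degrees instead, and converges in $O(n^4\log(n/\varepsilon))$ rounds. When a degree jumps, a weight may become negative and an estimate may leave the hull. They credit the success of the algorithm to these negative weights, and the published version is titled *Computing outside the box* [5]. Whether leaving the box is necessary is left open.

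Two natural remedies fail. Small symmetric weights do not suffice, because an agent may have arbitrarily many neighbors. Waiting until the average is certain does not work either, because anonymous agents in a network of unknown size cannot compute the average and terminate [7].

### 1.2 Contribution

We work in the model of [4], recalled in Section 2.2, with simultaneous starts and no limit on memory or message size. We prove three results.

1. **Convexity can be kept** (Theorem 1). A convex algorithm solves average consensus with convergence time $n^{O(1)}\log(1/\varepsilon)$.
2. **Convexity costs quadratic time** (Theorem 2). Every convex algorithm that solves average consensus for all network sizes has convergence time $\Omega(n^2\log(1/\varepsilon))$. In particular, none reaches the exact average in a time bounded in terms of $n$.
3. **Convex algorithms compute exactly the means with betweenness** (Theorem 3). On a finite input set, a continuous function of the input frequencies is computable by a convex algorithm if and only if it returns the common input of unanimous populations, and its value on a mixture of two populations lies between its values on the two parts.

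The algorithm does not try to preserve the sum of the estimates. For every threshold $\theta$, it maintains two conserved quantities, called *ledgers*. One obliges some agent to stay above $\theta$ if $\bar\mu>\theta$, and the other obliges some agent to stay below $\theta$ if $\bar\mu<\theta$. Obligations can be handed to neighbors, however many there are. The difficulty is to cancel them without ever obliging an agent to be in two places.

The lower bound shows that something of this kind is unavoidable. We extract a conserved quantity from an arbitrary convex algorithm, and then slow down its flow.

### 1.3 Related works

If agents know their degrees before sending, Metropolis-type rules are convex and converge in $O(n^2\log(n/\varepsilon))$ rounds [4, 11]. Given a bound on $n$ or a leader, agents can compute $\bar\mu$ with termination [7] and only then move. The problem studied here arises when none of this help is available.

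Without convexity, the history trees of Di Luna and Viglietta [7] stabilize on any function of the input frequencies in $2n-2$ rounds. Castronuovo, Dennunzio and Margara [3] stabilize in $O(n^2)$ rounds with logarithmic inputs and messages. The provisional outputs of these algorithms are not subject to any convexity constraint. Theorems 2 and 3 separate convex algorithms from them, both in time and in computing power.

Olshevsky and Tsitsiklis [12] proved an $\Omega(n^2\log(1/\varepsilon))$ lower bound for smooth memoryless rules on a line, and asked about non-smooth rules and extra variables. Theorem 2 allows both. However, it assumes convexity, anonymity, unknown size and a changing network, so the two results are incomparable.

We borrow several ideas:

- Cancelling signed quantities around a threshold comes from interval consensus [2, 8].
- Guessing the size and testing the guess appears in [9], and transfers across a threshold cut appear in [3].
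- Views and graph coverings go back to [1, 14], and edge-counting equations between views are central to [7].
- Betweenness, and the representation of such functions by separating hyperplanes, are classical in decision theory and elicitation [6, 10].

Section 2 fixes the model, and Section 3 introduces ledgers. Section 4 presents the algorithm, Section 5 the lower bound, and Section 6 the characterization. Section 7 discusses what remains open.

## 2 Preliminaries

### 2.1 Mathematical toolbox

Let $y_1,\dots,y_n$ be points of a Euclidean space, with $n\le N$, and let $V=\sum_i\|y_i-\bar y\|^2$. Suppose that along each edge $e=(i,j)$ of a simple graph we move a vector $f_e$ from $y_i$ to $y_j$. Expanding the squares and applying Cauchy–Schwarz at each vertex gives

$$V'\le V-2\sum_e\langle f_e,\,y_i-y_j\rangle+2N\sum_e\|f_e\|^2. \tag{1}$$

To *average along* $e$ is to take $f_e=(y_i-y_j)/(2N)$.

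**Lemma 1.** *If the points are not all equal, there is a cut, depending only on the set of points, with the following property. Averaging along any set of edges that contains an edge of the cut multiplies $V$ by at most $1-1/(2N^4)$.*

*Proof.* Let $d$ be the diameter of the point set. The graph joining points at distance less than $d/N$ is disconnected. Cut off one of its components. Since $V\le Nd^2$, every pair across the cut satisfies $\|y_i-y_j\|^2\ge V/N^3$. By (1), averaging lowers $V$ by at least $\frac1{2N}\sum_e\|y_i-y_j\|^2$. ∎

In particular, averaging along all the edges of a connected graph achieves this contraction.

### 2.2 Computing model

All agents start in round 1 and run the same deterministic algorithm, with their input as their only initial knowledge. In each round, an agent broadcasts a message determined by its state, receives the multiset of its neighbors' messages, and changes state. Below, "neighbor" excludes the agent itself. Memory, message size and local computation are unrestricted.

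The class $\mathcal G$ consists of all sequences of simple undirected connected graphs on a common finite vertex set. An algorithm is *convex* if $x_i(0)=\mu_i$ and, in every execution over $\mathcal G$,

$$x_i(t)\in\operatorname{conv}\big(\{x_i(t-1)\}\cup\{x_j(t-1): j\text{ is a neighbor of }i\text{ in round }t\}\big).$$

The weights may depend on the whole state of the agent, and may vanish. The hull of all estimates is then non-increasing, and it contains their limit at all times.

The *convergence time* $T_n(\varepsilon)$ is the least $t$ such that, in every execution with $n$ agents, $\operatorname{diam}x(\tau)\le\varepsilon\operatorname{diam}\mu$ for all $\tau\ge t$.

## 3 Ledgers and safe plans

Agent $i$ holds two functions of a real threshold, both initially equal to $\mu_i-\theta$. They are its *upper ledger* $U_i(\theta)$ and its *lower ledger* $L_i(\theta)$. All statements about ledgers are understood up to finitely many exceptional values of $\theta$. We maintain the invariant

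$$U_i(\theta)\le0\ \text{ for }\theta>x_i,\qquad L_i(\theta)\ge0\ \text{ for }\theta<x_i. \tag{2}$$

When $i$ *pays* a function to $j$ on a ledger, the function is subtracted from that ledger at $i$ and added to it at $j$.

The *record* of an agent consists of its input, estimate, ledgers and auxiliary variables. A *table* is a set of records. A *plan* for a table specifies two things:

- the payments along an edge, as an antisymmetric function of the records of its two ends;
- the new estimate and auxiliary variables of an agent, as a function of its record and the multiset of its neighbors' records.

A plan is *safe* if, for every record of the table and every finite multiset of neighbors from the table, **of any size**, the update is convex and preserves (2).

An agent executes a plan by broadcasting its record, a table containing that record, and the plan. It ignores the neighbors that do not announce the same table and plan.

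**Lemma 2.** *Suppose that estimates and ledgers change only through safe plans. Then the algorithm is convex, and at all times*

$$\sum_iU_i(\theta)=\sum_iL_i(\theta)=n(\bar\mu-\theta),\qquad \min_ix_i\le\bar\mu\le\max_ix_i .$$

*Proof.* The two ends of an edge either ignore each other or book opposite amounts, so the sums are conserved. If $\max_ix_i<\theta<\bar\mu$, then the upper ledgers have a positive sum at $\theta$, which contradicts (2). The other inequality is symmetric. ∎

Safety therefore holds whatever the agents believe about the network. Progress will require a correct bound $N\ge\max(n,16)$.

A *step* consists of $N$ rounds in which the agents flood their records, followed by one round in which they execute a plan. Flooding reaches a new agent in every round. So if $N\ge n$, all agents obtain the same table, containing all the records. We can thus describe a *strategy* as if a controller chose each plan after seeing the table. The controller sees neither the multiplicities of the records nor the next graph.

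The map $(x,U(\theta),L(\theta))\mapsto(-x,-L(-\theta),-U(-\theta))$ preserves (2). Every statement about strategies therefore has a *mirror* version.

The core of the algorithm is the following result, proved in Section 4.1.

**Proposition 3.** *Let $N\ge\max(n,16)$ and $b\ge1$. Let $m$ and $M$ be the smallest and largest estimates, and let $\theta_*>m$. Assume that (2) holds, that all ledgers are bounded by $2^b$ in absolute value on $(m,M)$, and that*

$$\sum_iU_i(\theta)=\sum_iL_i(\theta)\ge n\qquad\text{for }m<\theta<\theta_*.$$

*Then a strategy of $N^{O(1)}b$ safe steps, with payments bounded by $2^{N^{O(1)}b}$, brings every estimate to at least $\theta_*$.*

Dividing all ledgers by a common positive function does not affect (2). The proposition can therefore be applied in any unit.

## 4 The TwoLedger algorithm

Fix a large absolute constant $C$. Each agent holds a guess $N$, initially 16. It also holds the diameter $\Delta_i$ of the set of inputs it has heard of. Guesses and extreme inputs are flooded in every round.

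The *phases* for guess $N$ are the intervals of rounds $(t_0,N^Ct_0]$, where $t_0$ is a positive power of $N^C$. An agent that hears a larger guess adopts it and abandons its current phase. After any change of guess, it idles until the next phase for the new guess.

> **Algorithm 1: the phase $(t_0,N^Ct_0]$ for agent $i$.**
>
> 1. Idle until round $N^{C-1}t_0$.
> 2. Learn the input frequencies by averaging auxiliary indicator vectors, and deduce $\bar\mu$. Let $\delta=2^{-t_0-1}\Delta_i$.
> 3. Using $\delta$ as the unit, run Proposition 3 to bring all estimates to at least $\bar\mu-\delta$. Then run its mirror to bring them to at most $\bar\mu+\delta$. Skip either part if its goal already holds.
> 4. In the last round, if the guess has been $N$ since round $t_0-N$, compare estimates with all neighbors. If one differs from $x_i$ by more than $2^{-t_0}\Delta_i$, replace $N$ by $N^2$.
>
> In round $t$, announce a plan only if it is defined, is safe for the table collected, and has payments bounded by $2^t\Delta_i$. Otherwise, idle until line 4.

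Each safety proof below relies on finitely many inequalities between entries of the table and the plan, which the agent can check.

**Theorem 1.** *The TwoLedger algorithm is convex and solves average consensus over $\mathcal G$. For $n\ge2$ and $0<\varepsilon\le1/2$, its convergence time is $T_n(\varepsilon)\le n^{O(1)}\log(1/\varepsilon)$.*

### 4.1 Technical preliminaries

In this section $N\ge\max(n,16)$, all estimates lie in $[m,M]$, and all payments are supported on $I=(m,M)$.

An agent *can rise* if $L_i\ge0$ on $I$, and *can fall* if $U_i\le0$ on $I$. It may then raise, respectively lower, its estimate within $[m,M]$ without violating (2). By (2), agents at $M$ can rise and agents at $m$ can fall.

#### 4.1.1 Forcing a payment across a cut

A payment on the lower ledger above a level $c$ is easy to make safe if the edge has an end with estimate at most $c$. The network may try to withhold such edges. The next lemma forces one to appear.

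**Lemma 4.** *Let $m\le c<M$. Call an agent* high *if $x_i>c$ and* low *otherwise, and assume that every high agent can rise. Let $S$ be a proper subset of the agents, identified by their records, that contains a low agent and all agents with $x_i<c$. For $i\in S$ and $j\notin S$, let $\lambda_{ij}\ge0$ be a function supported on $(c,M)$, determined by the two records, with $L_j+\lambda_{ij}\ge0$ on $I$.*

*There is a strategy of $O(N^3)$ safe steps with the following properties.*

- *(a) Lower ledgers change only in the last step, in which $i$ pays $\lambda_{ij}$ to $j$ along a nonempty set of edges from $S$ to its complement.*
- *(b) Payments on upper ledgers are multiples of $\mathbf 1_{(m,x_i)}$, where the payer $i$ is high. They are bounded by $2^{N^{O(1)}}$ times the initial value of $\max(1,\max_i\sup_I|U_i|)$.*
- *(c) Agents below $c$ do not move, and no new estimate appears, except possibly $c$. At the end, every high agent can rise.*
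- *(d) If every low agent can fall at the start, the same holds at the end.*

*Proof.* The strategy consists of *runs*. At the start of a run no agent is marked, and we set

$$D=\max(1,\max_i\sup_I|U_i|),\qquad \alpha_r=2D(4N)^{N-r}.$$

Only high agents of $S$ will be marked. Let $X$ be the set of unmarked agents of $S$, and let $Y$ be its complement.

In step $r$ of the run, the following payments are made along each edge from $i\in X$ to $j\in Y$.

- If $i$ is high, it pays $\alpha_r\mathbf 1_{(m,x_i)}$ on the upper ledger.
- If $j\notin S$ and at least one end is low, $i$ pays $\lambda_{ij}$ on the lower ledger.

Estimates then change by three rules.

1. A high agent of $X$ with a low neighbor outside $S$ moves to $c$.
2. An agent of $Y$ that has a high neighbor in $X$ with a larger estimate moves to the largest such estimate.
3. A marked agent to which rule 2 does not apply moves to $c$ if it has a low neighbor and can fall after the payments.

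The strategy ends after the first step with a payment on a lower ledger. Otherwise, if some estimate changed, a new run starts. If neither happens, the agents that paid become marked and the run continues.

*Safety.* All three rules are convex. We check (2).

For an agent of $X$, the upper ledger only decreases, and the lower ledger decreases only above $c$. So (2) is preserved if the agent is low. If it is high, it pays on the lower ledger only when rule 1 applies. In that case it has also paid $\alpha_r$ at least once. Its upper ledger has not increased during the run, and $\alpha_r\ge D$, so it can fall. Hence (2) holds at its new estimate $c$.

For an agent of $Y$, the lower ledger only increases. The upper ledger increases only below the estimates of its high neighbors in $X$, and rule 2 accounts for these. An agent that moves up can rise: either it was high, or it has just received some $\lambda_{ij}$. Rule 3 checks its own condition.

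None of this depends on the number of neighbors.

*Progress.* Consider an agent marked in step $r$. As long as it has no high neighbor in $X$ with a larger estimate, its upper ledger on $(m,x_i)$ is at most

$$D-\alpha_r+N\sum_{s>r}\alpha_s\le D-\tfrac23\alpha_r<0,$$

so it can fall.

No low agent moves before the last step. Hence $X$ and $Y$ are nonempty, and each graph has an edge from some $i\in X$ to some $j\in Y$. Suppose the strategy does not end. If $i$ is low, then $j$ is marked, and it moves by rule 2 or 3. If $i$ is high, it pays, so either the run ends or $i$ becomes marked. A run therefore has at most $N$ steps.

Before the last step, each high agent moves up at most $N$ times and moves to $c$ at most once. So there are $O(N^2)$ runs. Each multiplies $D$ by at most $N^{O(N)}$. This proves the time bound, (a) and (b).

For (c), the only high agents whose lower ledger decreases move to $c$, and the agents that move up can rise. For (d), an agent that moves to $c$ can fall, and the upper ledger of an agent that stays low does not change. ∎

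#### 4.1.2 Reducing to two values

**Lemma 5.** *Let $m<c<M$. Assume that some estimate is below $c$, and that every agent above $c$ can rise. After $O(N^4)$ safe steps, every agent with $x_i\ge c$ can rise. Agents below $c$ do not move, and no new estimate appears, except possibly $c$. If every agent with $x_i\le c$ can fall at the start, the same holds at the end.*

*Proof.* Start with $S=\{i:x_i<c\}$, and let $D=\max(1,\max_i\sup_I|L_i|)$. Apply Lemma 4 repeatedly. In the $r$-th call, use

$$\lambda_{ij}=\lambda_r\mathbf 1_{(c,M)},\qquad\lambda_r=2D(4N)^{N-r},$$

and afterwards add to $S$ the agents that received this payment. Agents outside $S$ still have their initial lower ledgers, so the hypothesis on $\lambda_{ij}$ holds.

After fewer than $n$ calls, $S$ contains every agent. An agent added in call $r$ ends with $L_i\ge-D+\lambda_r-N\sum_{s>r}\lambda_s>0$ on $(c,M)$. Its estimate is at least $c$, so (2) gives $L_i\ge0$ on $(m,c)$. The remaining claims follow from Lemma 4(c) and (d). ∎

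**Lemma 6.** *In $N^{O(1)}$ safe steps, the number of distinct estimates can be brought to at most two. The bound on the ledgers grows by a factor of at most $2^{N^{O(1)}}$.*

*Proof.* Let $m$ and $M$ be the extreme estimates. Apply Lemma 5 with $c$ ranging over the other estimates in decreasing order. Each call provides the hypothesis of the next. At the end, every agent with a non-minimal estimate can rise.

While at least three distinct estimates remain, proceed as follows. Shrink $[m,M]$ to the current hull, which preserves the ability to rise. Let $c$ be the second smallest estimate. The agents below $c$ are at $m$, so they can fall, and the mirror of Lemma 5 applies. Afterwards, every agent with $x_i\le c$ can fall, and every agent with $x_i\ge c$ can still rise.

The agents at $c$ can now move in either direction. Let each of them adopt the smallest estimate other than $c$ that it hears from a neighbor, if there is one. By connectivity, the value $c$ disappears within $N$ steps. Every agent with a non-minimal estimate can still rise, so we can repeat.

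In total there are $O(N^2)$ calls to Lemma 4, which gives the stated bounds. ∎

#### 4.1.3 Proof of Proposition 3

By (2) and the hypothesis on the upper ledgers, some estimate is at least $\theta_*$ at all times. We stop as soon as all of them are.

After applying Lemma 6, we may therefore assume that there are exactly two estimates, which we rename $m<\theta_*\le M$. Call the agents at $M$ *red* and those at $m$ *blue*. Both colors remain present until we stop. Let $B=2^{b+N^{O(1)}}$ bound the ledgers on $I$, and set

$$R_0=\frac1{4N},\qquad\rho=\frac{R_0}{N^{13}},\qquad K=\frac B\rho,\qquad\kappa=\mathbf 1_{(m,\theta_*)}+K\,\mathbf 1_{(\theta_*,M)}.$$

On $I$ we keep the ledgers in the form

$$U_i=P_i+Ku_i,\qquad L_i=Q_i+\kappa\,\ell_i .$$

Here $P_i$ and $Q_i$ are functions bounded by $B$, and $u_i$ and $\ell_i$ are numbers, initially zero. Payments will conserve $\sum_iQ_i$, and will keep $\sum_iu_i=\sum_i\ell_i=0$.

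Our goal is to make every lower ledger nonnegative on $(m,\theta_*)$. We first make every $Q_i$ at least $1/2$ there, at the cost of making the $u_i$ and $\ell_i$ very large. We then bring these numbers back near zero.

**Stage A: evening out the $Q_i$.** Choose a set $\Theta\subset(m,\theta_*)$ of at most $(8B+1)^N$ points with the following property. For every $\theta\in(m,\theta_*)$, some $\theta'\in\Theta$ satisfies $|Q_i(\theta)-Q_i(\theta')|\le1/4$ for all $i$. Let $y_i=(Q_i(\theta))_{\theta\in\Theta}$.

Take the cut of Lemma 1 for these points, and let $S$ be a side containing a blue agent. Apply Lemma 4 with $c=m$ and

$$\lambda_{ij}=\beta\kappa+\frac{Q_i-Q_j}{2N}\,\mathbf 1_{(m,\theta_*)},\qquad\beta=2B+\max_k|\ell_k|.$$

Both $\lambda_{ij}$ and $L_j+\lambda_{ij}$ are nonnegative, as required. Book the first term of $\lambda_{ij}$ in $\ell$ and the second in $Q$. The payments on upper ledgers are constant on $I$, and we book them in $u$.

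The call averages the $y_i$ along at least one edge of the cut. It applies the same stochastic matrix at every $\theta\in(m,\theta_*)$. Hence it preserves both the bound $B$ and the property of $\Theta$.

Repeat until every $Q_i$ is at least $1/2$ on $(m,\theta_*)$. The mean of the $Q_i$ is at least 1 there, so this holds once $V\le1/16$. By Lemma 1, $N^{O(1)}b$ calls suffice. At that point $|u_i|,|\ell_i|\le2^{N^{O(1)}b}$.

From now on $P_i$ and $Q_i$ do not change. The choice of $K$, together with (2), gives

$$\ell_i\ge\rho\Rightarrow i\text{ can rise},\qquad u_i\le-\rho\Rightarrow i\text{ can fall},\qquad u_i>\rho\Rightarrow i\text{ is red}. \tag{3}$$

**Stage B: shrinking $u$ and $\ell$.** Define the *balance* $a_i=(\ell_i+u_i)/2$ and the *slack* $s_i=(\ell_i-u_i)/2$. Both sum to zero. An agent with small balance and sufficient positive slack may take either color, by (3).

*Moving slack.* Slack can cross any edge without a change of color. To hand $f\ge0$ of slack to a neighbor $j$:

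- a red agent $i$ increases $u_i$ by $2f$, while $u_j$ decreases by $2f$;
- a blue agent $i$ decreases $\ell_i$ by $2f$, while $\ell_j$ increases by $2f$.

Upper ledgers increase only at red agents, and lower ledgers decrease only at blue agents. So this is safe for any number of neighbors. Each of the two balances changes by $\pm f$.

Given fixed offsets $o_i$, we can thus average the numbers $s_i+o_i$ along all edges. Let $d$ be their initial diameter. By Lemma 1, their diameter after $t$ steps is at most $2\sqrt N\,d\,(1-1/(2N^4))^{t/2}$. In one step a balance changes by at most half the current diameter. Summing over $t$, each balance changes by at most $N^5d$ in total.

We first do this with zero offsets, until $|s_i|\le R_0/N^{11}$ for all $i$. We then run *epochs* as long as $R=\max_ia_i$ exceeds $R_0$.

*An epoch.* Set

$$\sigma=R/N^{11},\qquad w=\sigma/(4N),\qquad g=w/(2N),\qquad W=\sum_ia_i^2 .$$

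Then $\rho\le w$. Since the balances sum to zero, $\sum_i|a_i|\le2NR$ and $R^2\le W\le2N^2R^2$. We will check that $|s_i|\le4\sigma$ at the start of every epoch; this holds for the first one.

Call *big* the agents with $a_i=R$ at the start of the epoch. Give them offset $\sigma$, and give the others offset 0. The mean of the numbers $s_i+o_i$ lies in $[\sigma/N,\sigma]$. Average them until their diameter is at most $\sigma/(2N)$, which takes $N^{O(1)}$ steps. Afterwards,

$$|s_i|\le2\sigma\ \text{ for all agents},\qquad s_i\ge2w\ \text{ for agents that are not big}.$$

Each balance has changed by at most $9N^5\sigma\le R/N^5$, so $W$ has grown by at most $5R^2/N^4$. Big agents have $a_i\ge3R/4$, and are red by (3). An agent that is not big can rise if $a_i\ge-w$, and can fall if $a_i\le w$.

Slacks remain fixed for the rest of the epoch. Choose $\tau\in[-w,w]$ at distance at least $g$ from every balance. This is possible because the excluded intervals have total length at most $2Ng=w$. Call an agent *misplaced* if it is red with $a_i<\tau$, or blue with $a_i>\tau$. Execute the following plan.

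- A misplaced agent with a neighbor of the other color changes color.
- Along each edge between a red agent $i$ and a blue agent $j$, neither misplaced, an amount $f_i$ moves from $u_i$ to $u_j$ and from $\ell_i$ to $\ell_j$. Here $f_i=a_i/(4N+\frac12)$ if $i$ is big, and $f_i=g/N$ otherwise.
- An agent that paid or received keeps its color if (2) allows it, and changes color otherwise.

This plan is safe. A misplaced agent is not big, and the choice of $\tau$ lets it change color. An agent that paid or received has a neighbor of the other color, so both colors are convex moves for it. It remains to see that it can rise or can fall. If it is not big, this follows from $s_i\ge2w$, whatever its new balance. If it is big and paid $k$ times, its new balance is $(4N+\frac12-k)f_i$. For every integer $k$, this has absolute value at least

$$f_i/2\ge R/(12N)\ge2\sigma+\rho,$$

so (3) applies.

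We repeat this plan, choosing a new $\tau$ after each step that has a payment. The epoch ends after the first step in which a big agent pays.

Every graph has an edge between the two colors. In a step without payment, the number of misplaced agents therefore decreases. So payments occur at least once every $N+1$ steps. Each paying edge satisfies $a_i-a_j\ge2Nf_i$. By (1), the step lowers $W$ by at least $2N\sum f_i^2$, summed over the paying edges. Since $g=R/N^{O(1)}$, the epoch has $N^{O(1)}$ steps.

In its last step, a big agent pays $f_i\ge R/(6N)$. Over the whole epoch, $W$ therefore decreases by at least

$$\frac{R^2}{18N}-\frac{5R^2}{N^4}\ge\frac{R^2}{20N},$$

which is at least $1/(40N^3)$ of its initial value. The big agents keep a balance of at least $\frac34\cdot\frac34R\ge R/2$. Hence the new value of $\sigma$ is at least half the old one, and $|s_i|\le4\sigma$ holds for the next epoch.

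**Conclusion.** After $N^{O(1)}b$ epochs we have $R\le R_0$. Then $a_i\ge-NR_0=-1/4$ and $|s_i|\le1/4$, so $\ell_i\ge-1/2$. Thus $L_i=Q_i+\ell_i\ge0$ on $(m,\theta_*)$ for every agent.

Now let every blue agent that hears a larger estimate move to $\theta_*$. This is safe, and after at most $N$ steps no blue agent remains. All payments were bounded by $2^{N^{O(1)}b}$. ∎

### 4.2 Proof of the theorem

By Lemma 2, the algorithm is convex and the hull always contains $\bar\mu$. It remains to bound its diameter. Let $\Delta=\operatorname{diam}\mu$, which we may assume positive.

Call a phase *regular* if all agents take part in it with the same guess $N\ge n$ throughout. In such a phase $\Delta_i=\Delta$ for all $i$.

Line 2 then succeeds in $N^{O(1)}$ steps. Indeed, the table lists the distinct inputs, and Lemma 1 gives their frequencies to within less than $1/(2N^2)$. This determines them, since they are fractions with denominator at most $N$.

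Because of the cap on payments, the ledgers at round $t_0$ are bounded on the input range by

$$(1+n2^{t_0+1})\Delta\le2^{3t_0}\delta .$$

For $\theta<\bar\mu-\delta$ they sum to at least $n\delta$. So Proposition 3 applies with $b=3t_0$, and then its mirror applies with $b=N^{O(1)}t_0$. For $C$ large enough, the payments respect the cap after the wait in line 1, and line 3 finishes before the last round. A regular phase therefore brings the diameter to at most $2^{-t_0}\Delta$.

Let $N_*\le\max(16,n^2)$ be the first possible guess that is at least $n$. No guess ever exceeds $N_*$. Otherwise, the first agent to square $N_*$ would have held it since round $t_0-N_*$. All agents would then hold it by round $t_0$, the phase would be regular, and the test would pass.

Let $t_1=N_*+\lceil\log_2(n/\varepsilon)\rceil$. Suppose that the largest guess in some round $t\ge t_1$ is $N$, and that no larger guess appears by round $N^{3C}t$. All agents hold $N$ from round $t+n$ on. Some phase with $t_0\ge3t$ ends by round $N^{3C}t$. All agents apply the test of that phase, and all pass it. By connectivity, the diameter is then at most $n2^{-t_0}\Delta\le\varepsilon\Delta$.

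Guesses grow by squaring, so the product of $N^{3C}$ over all guesses is at most $N_*^{6C}$. Hence $T_n(\varepsilon)\le N_*^{6C}t_1$. ∎

## 5 The price of convexity

**Theorem 2.** *Let a convex algorithm solve average consensus over $\mathcal G$, for all network sizes and inputs in $\{0,1\}$. For $n\ge6$ and $0<\varepsilon<1/3$,*

$$T_n(\varepsilon)\ge\left(\tfrac12\left\lfloor n^2/4\right\rfloor-1\right)\ln\frac1{3\varepsilon}.$$

### 5.1 Connectivity does not help with safety

We prove the main lemma in a form that Section 6 also uses. Let $\mathcal A$ be a finite set of real inputs. Let $\mathcal P$ be the simplex of probability vectors on $\mathcal A$, with vertices $e_a$. An algorithm *computes* $F:\mathcal P\to\mathbb R$ if, in every execution over $\mathcal G$ with input frequencies $p$, all estimates converge to $F(p)$.

**Lemma 7.** *Let a convex algorithm compute a continuous function $F$, and let $\theta>F(e_a)$ for some $a\in\mathcal A$. Let $X$ be an execution of $T\ge1$ rounds on simple undirected graphs of minimum degree at least two, **not necessarily connected**. If all estimates at the end of $X$ are at most $\theta$, then the input frequencies $p_X$ satisfy $F(p_X)\le\theta$.*

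*Proof.* Call a state *low* if its estimate is at most $\theta$, and *high* otherwise. We build connected executions in which all agents end low and almost all agents belong to copies of $X$.

*The first $T$ rounds.* Let $Z$ consist of copies $X_1,\dots,X_T$ of the agents of $X$, together with a nonempty set $W$ of agents with input $a$. Take $W$ large enough that $F(p_Z)<\theta$. Consider a system made of $J\ge1$ copies of $Z$ and $K\ge0$ extra copies of $X$.

In round $t$, call *intact* the extra copies, and the copies $X_s$ with $s\ge t$ in every copy of $Z$. Each intact copy uses the round-$t$ graph of $X$, with one change. In each component of that graph, pick an edge $\{u,v\}$ on a cycle. Number the intact copies cyclically, and replace each edge $\{u_k,v_k\}$ by $\{u_k,v_{k+1}\}$. No agent notices this change, and it connects all intact copies of the component.

In addition, in each copy of $Z$, join a fixed agent of $W$ to all other agents of $W\cup X_1\cup\dots\cup X_t$. The resulting graph is connected.

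After round $T$, the extra copies are in the final states of $X$, so they are low. The $J$ copies of an agent of $Z$ form a *class*. They share a state that depends on neither $J$ nor $K$. Let $r=|Z|$, $D=2r$ and $D'=rD$.

*A reference continuation.* Take $K=0$ and $J=2D'$. We extend this execution so that the agents of each class always share a state. In every round, each class is arranged in a cycle. In any connected continuation some agent is low, because $F(p_Z)<\theta$.

Write $P[d,Q]$ for the state reached by an agent of class $P$ that hears two agents of $P$ and $d$ agents of $Q$. We claim:

> For each high class $H$, there is a low class $L$ such that $L[D,H]$ or $H[D',L]$ is low.

Suppose not. Join each low class to its own set of $J/r$ agents of $H$, with degree $D$ on the low side and $D'$ on the other. Some agent of $H$ is left over. Join it to one agent of every other high class. This graph is connected, and it makes every agent high, a contradiction.

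Choose such a class $L(H)$ for each high class $H$. Say that $H$ has *type 1* if $L(H)[D,H]$ is low, and *type 2* otherwise. Besides the cycles, the reference graph contains:

- perfect matchings linking the low classes along a path;
- for each $H$ of type 1, a perfect matching between $H$ and $L(H)$;
- for each $H$ of type 2, a $2D'$-regular bipartite graph between $H$ and $L(H)$.

This defines an execution over $\mathcal G$. It converges to $F(p_Z)<\theta$, so after some number $s$ of further rounds all classes are low.

*Attaching the extra copies.* Now take $J=2D'8^s$ and any $K$. After $k$ further rounds, put $e=D'8^k$. We maintain the following invariant.

> Each class has $h$ *faithful* agents, in the same state as in the reference execution, where $h$ is a multiple of $D'$ and $J-e\le h\le J$. All other agents, called *strays*, are low.

It holds for $k=0$. For $k<s$, build the next graph as follows.

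Arrange the faithful agents of each class in a cycle. In each low class, *select* $J-4e$ of them, which leaves at least $3e$ unselected. Link the selected agents of the low classes by matchings, as in the reference graph. Then consider each high class $H$, with $h$ faithful agents.

- *Type 1.* Match $J-4e$ of them with the selected agents of $L(H)$. Split the others, at most $4e$, into groups of $D$. Join each group to its own unselected agent of $L(H)$. That agent reaches the low state $L(H)[D,H]$. All the high classes together use fewer than $2e$ unselected agents.
- *Type 2.* Let $q=2(h-J+4e)\le8e$. Give $q$ of the faithful agents $D'$ neighbors among the selected agents of $L(H)$, and give the others $2D'$. The total number of edges is $2D'(J-4e)$. Dealing them out cyclically gives each selected agent $2D'$ distinct neighbors in $H$. The $q$ exceptional agents reach the low state $H[D',L(H)]$, and $h-q\ge J-8e$ agents remain faithful.

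Finally, join one unselected and unused agent of a low class to all the strays. The graph is connected.

The strays and the unused unselected agents hear only low estimates, so they stay low. The selected agents, and the non-exceptional agents of high classes, hear exactly what they hear in the reference execution. The invariant therefore holds with $8e$ in place of $e$.

After $s$ rounds, every agent is low. By convexity, the value of $F$ for this system is at most $\theta$. Since $J$ does not depend on $K$, letting $K\to\infty$ gives $F(p_X)\le\theta$. ∎

### 5.2 Proof of the theorem

Give input 1 to a set $V_1$ of $\lfloor n/2\rfloor$ agents, and input 0 to the set $V_0$ of the others. Let $\mathcal F$ be the family of executions in which, in every round, $V_0$ and $V_1$ are cliques, joined either by a single edge or by all possible edges.

Let $T=T_n(\varepsilon)$, which we may assume finite, and let $\theta=\bar\mu+\varepsilon$. In every execution of $\mathcal F$, all estimates after round $T$ are at most $\theta$.

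*Extracting a conserved quantity.* The depth-0 *view* of an agent is its input. Its depth-$t$ view consists of its depth-$(t-1)$ view and the multiset of the depth-$(t-1)$ views of its round-$t$ neighbors. The view determines the state. Let $\mathcal V$ be the finite set of depth-$T$ views that occur in $\mathcal F$, and let $\mu(v)$ be the input in view $v$.

For $t\le T$ and depth-$(t-1)$ views $p,q$, define $N_{t,p,q}(v)$ as follows. If the depth-$(t-1)$ view in $v$ is $p$, it is the number of round-$t$ neighbors with view $q$. Otherwise it is zero.

Suppose that weights $w_v\ge0$ satisfy

$$\sum_vw_v\big(N_{t,p,q}(v)-N_{t,q,p}(v)\big)=0\qquad\text{for all }t,p,q. \tag{4}$$

We claim that $\sum_vw_v(\mu(v)-\theta)\le0$.

The solutions of (4) form a rational cone, so we may assume that the weights are even integers, not all zero. Take $w_v$ agents for each view $v$. In round $t$, give each of them $N_{t,p,q}(v)$ half-edges of type $(p,q)$. By (4), the half-edges of type $(p,q)$ can be paired with those of type $(q,p)$. This yields a multigraph.

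To make it simple, take $k$ larger than twice the number of edges in any round, and replace each agent by copies indexed by $\mathbb Z_k$. Replace the $j$-th edge $(u,u')$ of the round by the edges $\{(u,i),(u',i+j)\}$ for $i\in\mathbb Z_k$.

By induction on $t$, every agent has its prescribed view. So all degrees are at least two, and all final estimates are at most $\theta$. Lemma 7 proves the claim.

By Farkas' lemma, there are numbers $g_{t,p,q}$ such that

$$\mu(v)+\sum_{t,p,q}N_{t,p,q}(v)\,(g_{t,p,q}-g_{t,q,p})\le\theta\qquad\text{for all }v\in\mathcal V. \tag{5}$$

In an execution of $\mathcal F$, set $z_i(0)=\mu_i$. In round $t$, let an agent with view $p$ receive $g_{t,p,q}-g_{t,q,p}$ from each neighbor with view $q$. These flows are antisymmetric, so $\sum_iz_i=n\bar\mu$ at all times. By (5), $z_i(T)\le\bar\mu+\varepsilon$ for every agent.

*Slowing the flow.* Let

$$\varphi(t)=\sum_{i\in V_1}(z_i(t)-\bar\mu)=-\sum_{i\in V_0}(z_i(t)-\bar\mu),\qquad P=|V_0||V_1|=\lfloor n^2/4\rfloor .$$

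Then $\varphi(0)=P/n$. Moreover $|\varphi(T)|\le|V_0|\,\varepsilon$ in every execution of $\mathcal F$.

Before each round, the flow that each of the $P$ possible cross edges would carry is already determined. Suppose $\varphi>0$; the other case is symmetric.

- If some edge would carry at most $2\varphi/P$ from $V_1$ to $V_0$, use that edge alone. The new value is at least $(1-2/P)\varphi$.
- Otherwise use all cross edges. The new value is at most $-\varphi$.

In this execution $|\varphi(T)|\ge(1-2/P)^TP/n$. Hence $(1-2/P)^T\le n\varepsilon/|V_1|\le3\varepsilon$. The theorem follows from $-\ln(1-2/P)\le2/(P-2)$. ∎

## 6 Beyond the average

A function $F$ on $\mathcal P$ has *betweenness* if $F(\lambda p+(1-\lambda)q)$ lies between $F(p)$ and $F(q)$ for all $p,q\in\mathcal P$ and $\lambda\in[0,1]$.

**Theorem 3.** *Let $\mathcal A\subset\mathbb R$ be finite, and let $F:\mathcal P\to\mathbb R$ be continuous. Some convex algorithm computes $F$ over $\mathcal G$ if and only if $F(e_a)=a$ for all $a\in\mathcal A$ and $F$ has betweenness.*

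*Proof.* **Necessity.** Convexity forces $F(e_a)=a$. Let $p$, $q$ and $\lambda\in(0,1)$ be rational, and let $\theta>\max(F(p),F(q))$. Then $\theta>\min\mathcal A$.

Take two disjoint cliques of at least three agents, with frequencies $p$ and $q$ and sizes in the ratio $\lambda:(1-\lambda)$. After finitely many rounds, all their estimates are at most $\theta$. Lemma 7 gives $F(\lambda p+(1-\lambda)q)\le\theta$. Symmetry and continuity yield betweenness.

**Sufficiency.** For $\min\mathcal A<\theta<\max\mathcal A$, the sets $\{F<\theta\}$ and $\{F>\theta\}$ are nonempty, convex, disjoint and open in $\mathcal P$. So some linear form $\psi(\cdot,\theta)$ is negative on the first and positive on the second.

Initialize both ledgers of agent $i$ to $\psi(e_{\mu_i},\theta)$. Then (2) holds. In an execution with frequencies $p$, the ledgers sum to $n\psi(p,\theta)$. The proof of Lemma 2 shows that the hull always contains $F(p)$.

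Let $\nu(\theta)=\max_i|\psi(e_{\mu_i},\theta)|$, which is positive inside the input range. We need a margin in this unit. Fix $\gamma>0$. By continuity, there is $\eta\in(0,1/2]$ such that, for every input $a$ that is present, both points $p\pm2\eta(e_a-p)$ lie in $\mathcal P$ and have $F>F(p)-\gamma$. For $\theta<F(p)-\gamma$, the form $\psi(\cdot,\theta)$ is positive at both points. This gives

$$\psi(p,\theta)\ge\eta\,\nu(\theta)\qquad\text{for }\theta<F(p)-\gamma. \tag{6}$$

Now modify Algorithm 1 in three ways.

- Square the guess after every phase, without any test.
- Replace $\Delta_i$, in the cap and in the unit $\delta$, by the function $\nu$ computed on the inputs heard so far.
- In line 3, take $\theta_*=F(p)-1/j$, for the largest $j\le t_0$ such that $\psi(p,\cdot)\ge\delta$ on $(m,\theta_*)$. Skip this part if there is no such $j$. Treat the mirror part likewise.

All sufficiently late phases are regular, and Proposition 3 applies to them as in Section 4.2. By (6), $j\to\infty$. The hull therefore shrinks to $F(p)$. ∎

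For example, on any finite set of positive inputs, convex algorithms compute the geometric and harmonic means. They cannot compute the interquartile mean, that is, the average of the middle half of the inputs. On $\mathcal A=\{0,1,2\}$, it equals 1 at both $(\frac14,\frac34,0)$ and $(\frac12,0,\frac12)$, but equals $\frac34$ at their midpoint. Without convexity, it is computable in $2n-2$ rounds [7].

## 7 Discussion

Negative weights are not needed for average consensus in bidirectional connected dynamic networks. The estimates can move convexly, provided the overshoots caused by unknown degrees are absorbed by hidden variables. Yet convexity is a real constraint. It rules out natural statistics, and it imposes a quadratic convergence time even on agents with unlimited resources.

Theorems 1 and 2 have the same dependence on $\varepsilon$, but they are far apart in $n$. We have not optimized the exponent in Theorem 1, and our bound is much weaker than that of MaxMetropolis. The algorithm also uses large messages and a common round counter. We do not know whether a convex algorithm can match the quadratic lower bound, tolerate asynchronous starts, or work with a constant number of real variables per agent.

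## References

1. D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
2. F. Bénézit, P. Thiran, M. Vetterli. Interval consensus: from quantized gossip to voting. *ICASSP*, 2009.
3. N. Castronuovo, A. Dennunzio, L. Margara. From one bit to logarithmic messages: efficient computation in anonymous dynamic networks. arXiv:2612.40541.
4. B. Charron-Bost, P. Lambein-Monette. Average consensus: a little learning goes a long way. arXiv preprint, October 2020.
5. B. Charron-Bost, P. Lambein-Monette. Computing outside the box: average consensus over dynamic networks. *SAND*, 2022.
6. E. Dekel. An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. *Journal of Economic Theory*, 1986.
7. G. A. Di Luna, G. Viglietta. Optimal computation in anonymous dynamic networks. arXiv:2207.08061.
8. J. M. Hendrickx, A. Olshevsky, J. N. Tsitsiklis. Distributed anonymous discrete function computation. arXiv:1004.2102.
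9. D. R. Kowalski, M. A. Mosteiro. Polynomial counting in anonymous dynamic networks with applications to anonymous dynamic algebraic computations. *Journal of the ACM*, 2020.
10. N. Lambert, D. M. Pennock, Y. Shoham. Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*, 2008.
11. A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 2009.
12. A. Olshevsky, J. N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941.
13. L. Xiao, S. Boyd, S. Lall. A scheme for robust distributed sensor fusion based on average consensus. *IPSN*, 2005.
14. M. Yamashita, T. Kameda. Computing on anonymous networks, Part I: characterizing the solvable cases. *IEEE Transactions on Parallel and Distributed Systems*, 1996.
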